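# How Much Is One Bit Worth? Minimax Limits of Counting Hyperedges under Latent Correspondence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated hypergraph model of Yan et al. (2026), clients hold anonymous fragments of hyperedges. An analyst also receives one status bit per fragment, which says whether the fragment is a whole hyperedge. We determine the worst-case error, normalized by $Dn$, of estimating the number of hyperedges when $n$ nodes of degree at most $D$ are assigned independently and uniformly to $K$ clients. For fixed $K\ge3$ and no status bits, the error is $n^{-1/(2(K-1))}$ up to logarithmic factors, even when all clients pool their fragments. With status bits, it is $\Theta(n^{-1/2})$ for three or four clients. For every fixed $K\ge5$, it is $n^{-\omega_K/2}$ up to logarithmic factors. Here $\omega_K<1$ is the minimum of a harmonic measure between two disks, and $\omega_K\sim4/\sqrt{K\log K}$. For $3\le K\le n$, the error tends to zero exactly when $K=o(\log n)$ without the bits, and exactly when $K=n^{o(1)}$ with them. The lower bounds hold for the joint release of all clients, while the upper bounds use a single client.

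## 1 Introduction

A hypergraph that is split across institutions loses the identity of its cross-client hyperedges. Yan et al. (2026) model this loss through two releases. The *learner release* lists the anonymous fragments at each client. The *analyst release* also marks each fragment as complete or incomplete.

With two clients, the analyst can count the hyperedges exactly, because incomplete fragments come in pairs. Now consider three hospitals, each holding two incomplete one-event records. These may come from three episodes of size two or from two episodes of size three. Repeating the example on $n$ nodes gives counts $n/2$ and $n/3$, so on this fixed partition every estimator has worst-case error at least $n/12$.

Yan et al. also study a remedy, which is to randomize the partition and apply Horvitz–Thompson weighting. This estimates each co-membership mass $\Phi_q=\sum_e\binom{|e|}q$ without bias, and hence also the hyperedge count $\sum_{q\ge1}(-1)^{q-1}\Phi_q$. For $K\ge3$, however, the resulting estimator has variance exponential in the hyperedge size. Their fixed-release lower bounds do not apply once the error is averaged over the partition. This leaves a question: *how far can recovery under a random partition be improved?*

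Their learning algorithm uses only local structure and discards the status bits, which prompts a second question: *which is worth more, the fragments of the other clients or one bit about each local fragment?*

We answer both questions for the hyperedge count. The table gives the normalized minimax error, where $\widetilde\Theta$ hides powers of $\log n$.

| Number of clients | Without status bits | With status bits |
|---|---|---|
| $K=3,4$ | $\widetilde\Theta(n^{-1/(2(K-1))})$ | $\Theta(n^{-1/2})$ |
| fixed $K\ge5$ | $\widetilde\Theta(n^{-1/(2(K-1))})$ | $\widetilde\Theta(n^{-\omega_K/2})$, with $\frac1{K-1}<\omega_K<1$ |
| $3\le K\le n$ | $o(1)$ iff $K=o(\log n)$ | $o(1)$ iff $K=n^{o(1)}$ |

We make three contributions. **First,** we find the optimal exponent for the analyst release at every fixed $K\ge3$. Root-$n$ accuracy ends at four clients, and no other data-independent partition with equal loads improves the exponent. **Second,** we prove the lower bounds for the joint law of all $K$ dependent tables. For fixed $K\ge3$, pooling them gains at most logarithmic factors over one table. **Third,** we determine the behavior for growing $K$, including a plateau at error $\Theta(\log K/\log n)$.

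## 2 Related Work

**Latent hyperedge correspondence.** Yan et al. (2026) give sharp identified intervals for two clients and hardness results for more. Their Appendices C.6 and C.7 contain the unbiased estimator and the fixed-release two-point bound discussed above. We use their observation model and their uniform random design.

**Distinct elements.** For disjoint hyperedges, one unmarked table is a Bernoulli sample of rate $p=1/K$ from an urn. Counting classes from such a sample goes back to Goodman (1949) and Frank (1978); see also Klusowski and Wu (2020). Wu and Yang (2018) identify the consistency scale $p\asymp1/\log n$.

The closest result is that of Polyanskiy and Wu (2019), who obtain the rate $n^{-\frac12\min\{1,p/(1-p)\}}$ up to logarithmic factors. The exponent in our learner column is therefore theirs. What we add there is a lower bound that survives the release of the other $K-1$ tables, after which no node is unseen. Eriksson (2026) sharpens the logarithmic factors for the related species problem and treats set-valued samples. These works do not observe completeness marks, and to our knowledge the analyst rates are new even for one client.

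**Side information in sampling.** Ribeiro et al. (2006) and Tune and Veitch (2011) use Fisher information to quantify how protocol flags and sequence numbers help in estimating flow sizes. They study different marks and do not derive minimax exponents.

**Analytic and probabilistic tools.** The tangent disk $E(p)$ below, its three-lines argument, and the function $\exp(-\tau\frac{1+z}{1-z})$ come from Polyanskiy, Suresh and Wu (2017). Our use of minimum-distance fitting and dilation follows Jana, Polyanskiy and Wu (2020). Harmonic measure classically governs the stability of analytic continuation (Ransford, 1995; see also Trefethen, 2020). Our extremal function is built in the manner of Faber polynomials for several sets (Widom, 1969). Expanding a compound Poisson law into differences and smoothing them is a standard technique in the tradition of Kerstan (1964).

## 3 Counting Difficulty under Random Partitions

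### 3.1 Observation model

Let $\mathcal H$ be a multihypergraph on $V=[n]$ with nonempty hyperedges, in which each node lies in at most $D$ hyperedges. Hyperedge sizes are unrestricted. The number $m(\mathcal H)$ of hyperedges is at most $Dn$. We take one hyperedge type, unit weights, constant node features, and visibility threshold one.

Each node receives an independent uniform label in $[K]$, and $V_k$ is the set of nodes with label $k$. The learner release $Y_{\rm L}$ gives, for every $k$, the set $V_k$ and the multiset of nonempty fragments $e\cap V_k$. The analyst release $Y_{\rm A}$ also says of each fragment whether it is *complete*, meaning $e\subseteq V_k$. For $\bullet\in\{{\rm A},{\rm L}\}$, define

$$
R_\bullet(n,K)=\inf_{\widehat m}\ \sup_{\mathcal H}\ \frac{\mathbb E\,|\widehat m(Y_\bullet)-m(\mathcal H)|}{Dn}.
$$

Estimators may be randomized. All bounds below are uniform in $D\ge1$. The letters $c,C$ denote positive constants, which are absolute unless a subscript shows otherwise.

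### 3.2 Two observable disks

Put $p=1/K$ and $F(z)=(Dn)^{-1}\sum_e z^{|e|}$. Then $|F'|\le1$ on the unit disk $\mathbb D$, and the normalized count is $F(1)=\int_0^1F'(x)\,dx$. With $f$ ranging over the fragments of client 1, define

$$
\widehat U(\zeta)=\frac1{Dn}\sum_f\bigl(1-\zeta^{|f|}\bigr),\qquad
\widehat W(\zeta)=\frac1{Dn}\sum_{f\text{ complete}}\bigl(\zeta/\sqrt p\bigr)^{|f|}.
$$

Their expectations are

$$
U_F(\zeta)=F(1)-F(1-p+p\zeta),\qquad W_F(\zeta)=F(\sqrt p\,\zeta). \tag{1}
$$

Both have variance at most $1/n$ for $|\zeta|\le1$ (Appendix A.2). Write

$$
E(a)=\{z:|z-(1-a)|\le a\},\qquad B(p)=\{z:|z|\le\sqrt p\}.
$$

The learner thus observes $F'$, with noise, on $E_{\rm L}=E(p)$. The analyst observes it on $E_{\rm A}=E(p)\cup B(p)$. These two disks cover $[0,1]$ exactly when $\sqrt p\ge1-2p$, that is, when $K\le4$.

For $K\ge5$ the disks are disjoint. Let $h_{\rm A}$ be the bounded harmonic function on $\Omega=\mathbb D\setminus E_{\rm A}$ with boundary value $1$ on the two inner circles and $0$ on the unit circle, ignoring the point $z=1$. Extend it by $1$ on $E_{\rm A}$, and set

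$$
\boxed{\ \omega_K=\min_{\sqrt p\,\le\, x\,\le\,1-2p}h_{\rm A}(x).\ }
$$

With $w=w(z)=\frac{1+z}{1-z}$, the corresponding function for the learner is $h_{\rm L}=\min\{1,\operatorname{Re}w/(K-1)\}$. Its minimum on $[0,1]$ is $1/(K-1)$.

**Lemma 1 (Size of the exponent).** *For $K\ge5$, we have $(\sqrt K-1)^{-2}\le\omega_K<1$. As $K\to\infty$,*
$$\omega_K=\frac{4+o(1)}{\sqrt{K\log K}}.$$

### 3.3 Minimax rates

**Theorem 1 (Fixed client count).** *Fix $K\ge3$ and let $n$ be sufficiently large.*

1. *If $K\in\{3,4\}$, then $c\,n^{-1/2}\le R_{\rm A}(n,K)\le2n^{-1/2}$.*
2. *If $K\ge5$, then*
$$c_K\,n^{-\omega_K/2}(\log n)^{-11}\le R_{\rm A}(n,K)\le C_K\,n^{-\omega_K/2}(\log n)^{3/2}.$$
3. *For every $K\ge3$, the bounds in part 2 hold for $R_{\rm L}(n,K)$ with $1/(K-1)$ in place of $\omega_K$.*

For large fixed $K$, the status bit therefore multiplies the exponent by about $4\sqrt{K/\log K}$.

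**Theorem 2 (Growing client count).** *Put $\Lambda=\log n/\sqrt{K\log K}$.*

1. *For every $\delta\in(0,1)$ there is $K_\delta$ such that, whenever $K_\delta\le K\le n$,*
$$
c_\delta\,\frac{\log K}{\log n}\,e^{-(2+\delta)\Lambda}\le R_{\rm A}(n,K)\le C_\delta\,\frac{\log K}{\log n}\,e^{-(2-\delta)\Lambda}.
$$
2. *Let $n\to\infty$ with $3\le K=K(n)\le n$. Then $R_{\rm A}\to0$ if and only if $\log K=o(\log n)$, and $R_{\rm L}\to0$ if and only if $K=o(\log n)$.*

In particular, for large $n$ and $K\le n$, the analyst error is $\Theta(\log K/\log n)$ once $K\log K\ge\log^2n$.

## 4 Limits of Pooling Anonymous Tables

A lower bound for one table does not imply a lower bound for all of them. The tables come from the same hyperedges, so their correlations could separate two models whose individual tables look alike. The next result rules this out for the perturbations we need.

Call a design *$p$-balanced* if the node labels are independent and identically distributed, with every client probability in $[p/2,p]$. Define

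$$
\varepsilon=p/\log n,\qquad \rho=1-\varepsilon,\qquad t=\varepsilon^8/\sqrt n. \tag{2}
$$

**Proposition 1 (From an analytic function to the joint release).** *Let $n$ exceed an absolute constant and let $n^{-1/100}\le p\le1/3$. Suppose $\varphi(z)=\sum_{s\ge0}\varphi_sz^s$ has coefficients in $[-1,1]$ and, for some $A\ge1$,*
$$
\sum_s|\varphi_s|\rho^s\le A,\qquad |\varphi(\rho z)|\le t\quad\text{for all }z\in E_\bullet .
$$
*Then, under every $p$-balanced design, the normalized minimax risk given $Y_\bullet$ is at least*
$$
\frac1{10A}\Bigl|\int_0^\rho\varphi(x)\,dx\Bigr|-\frac3{\sqrt n}.
$$

The proof perturbs the hyperedge-size profile and sorts the effect by the number of clients involved. One-client terms are small by assumption. Two-client terms are small by analytic interpolation, because two clients have total probability at most $2/3$. A sparse background of extra hyperedges hides all higher terms.

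The same instances also limit other ways of randomizing the partition.

**Corollary 1 (Other designs).** *Fix $K\ge3$ and let $K$ divide $n$. The lower bounds of Theorem 1 hold, with different constants, for every random partition into $K$ classes of size $n/K$ whose law does not depend on $\mathcal H$.*

**Consequence for diffusion.** For $D=1$, the hard instances have disjoint hyperedges. The transition operator $P$ of Yan et al., formed on the unsplit hypergraph, is then a projection of rank $m+n_0$, where $n_0$ is the observed number of isolated nodes. Hence
$$\operatorname{tr}e^{u(P-I)}=e^{-u}n+(1-e^{-u})(m+n_0).$$
Our lower bounds therefore also apply to the global heat trace, normalized by $n$, at any fixed time $u>0$.

## 5 Attaining the Rates from One Client

**Three or four clients.** The two observable disks meet, so the estimates in (1) can be added at the point $1-2p$. This gives

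$$
\widehat m=2\,\#\{f:|f|\text{ is odd}\}+\sum_{f\text{ complete}}(K-2)^{|f|}. \tag{3}
$$

**Minimum-distance fitting.** Consider the polynomials $\widetilde F=\sum_{s=1}^na_sz^s$ with $a_s\ge0$ and $\sum_s sa_s\le1$. Among them, let $\widehat F$ minimize

$$
\|\widehat U-U_{\widetilde F}\|_2^2+\|\widehat W-W_{\widetilde F}\|_2^2, \tag{4}
$$

where $\|\cdot\|_2$ is the Euclidean norm of the coefficients. The learner omits the second term. This is a convex quadratic program, and the estimate is $Dn\widehat F(1)$.

**Many clients.** With $s_0=\lfloor\log n/(2\log K)\rfloor$, use only the small complete fragments:

$$
\widehat m=\sum_{f\text{ complete},\ |f|\le s_0}K^{|f|}. \tag{5}
$$

**Proposition 2 (Single-client guarantees).** *Let $3\le K\le n$.*

1. *For $K\le4$, estimator (3) is unbiased and has normalized risk at most $2/\sqrt n$.*
2. *For the learner with $K\ge3$, and for the analyst with $K\ge5$, estimator (4) has normalized risk at most*
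$$C\int_0^1t_+^{\,h_\bullet(x)}\,dx,\qquad t_+=K(\log n)^{3/2}/\sqrt n.$$
3. *Estimator (5) has normalized risk at most $2\log K/\log n+n^{-1/4}$.*

## 6 Conclusion

Under a uniform random partition into a fixed number $K\ge3$ of clients, status bits improve hyperedge counting by a power of $n$, whereas pooling anonymous tables gains at most logarithmic factors. With the bits, root-$n$ accuracy is possible up to four clients and impossible from five onward. We have not matched the logarithmic factors in Theorem 1 or found a closed form for $\omega_K$. The results concern worst-case structural estimation and make no claim about classification accuracy.

---

## Appendix A: Proofs

We treat the exponent and the upper bounds first, then prove Proposition 1 and construct functions to insert into it.

The map $w$ sends $\mathbb D$ to the right half-plane and $E(a)\setminus\{1\}$ to $\{\operatorname{Re}w\ge1/a-1\}$. We use two standard consequences of the maximum principle (Ransford, 1995). Let $Q$ be holomorphic with $|Q|\le1$ on $\mathbb D$, and let $r>0$.

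- **Three lines.** If $|Q|\le r$ where $\operatorname{Re}w=a>0$, then $|Q|\le r^{\min\{1,\operatorname{Re}w/a\}}$ on $\mathbb D$.
- **Two constants.** If $|Q|\le r$ on $E_\bullet\cap\mathbb D$, then $|Q|\le r^{h_\bullet}$ on $\mathbb D$.

### A.1 Size of the exponent

*Proof of Lemma 1.* The functions
$$u_1=\frac{\operatorname{Re}w}{K-1},\qquad u_2=\frac{2\log(1/|z|)}{\log K}$$
are positive, bounded and harmonic on $\Omega$, and they vanish on the unit circle away from $1$. We have $u_1=1$ on $\partial E(p)$ and $u_2=1$ on $\partial B(p)$. On the other inner circle, each is at most $\min\{1,C/K\}$. The maximum principle gives

$$
\max\Bigl\{u_1,\ u_2,\ \frac{u_1+u_2}{1+C/K}\Bigr\}\le h_{\rm A}\le u_1+u_2\quad\text{on }\Omega, \tag{6}
$$

and also $h_{\rm A}<1$ on $\Omega$. On the gap $[\sqrt p,1-2p]$, we have $u_1\ge u_1(\sqrt p)=(\sqrt K-1)^{-2}$. This proves the first claim.

For real $x$ in the gap, $\log(1/x)=\log\frac{w+1}{w-1}\ge2/w$. Therefore
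$$u_1+u_2\ge\frac w{K-1}+\frac4{w\log K}\ge\frac4{\sqrt{(K-1)\log K}}.$$
Both inequalities are asymptotic equalities at $w=2\sqrt{K/\log K}$, which corresponds to a point of the gap for large $K$. Now apply (6). ∎

### A.2 Upper bounds

**Variance.** Suppose $X_e$ is a complex function of the labels of the nodes in $e$, with $\operatorname{Var}X_e\le v$. Write its orthogonal Hoeffding decomposition as $X_e=\sum_{I\subseteq e}X_{e,I}$. Each nonempty $I$ lies in at most $D$ hyperedges. Orthogonality and Cauchy–Schwarz give $\operatorname{Var}\sum_eX_e\le D\sum_e\operatorname{Var}X_e$, and so

$$
\operatorname{Var}\Bigl(\frac1{Dn}\sum_eX_e\Bigr)\le\frac vn. \tag{7}
$$

For $|\zeta|\le1$, this applies to $\widehat U(\zeta)$ with $v=1$. It also applies to $\widehat W(\zeta)$ with $v=1$, because a hyperedge of size $s$ contributes second moment at most $p^sp^{-s}$.

*Proof of Proposition 2, parts 1 and 3.* Estimator (3), divided by $Dn$, equals $\widehat U(-1)+\widehat W((1-2p)/\sqrt p)$. Its mean is $F(1)$ by (1). For $K\le4$ both arguments have modulus at most one, so (7) proves part 1.

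Estimator (5) is unbiased for the number of hyperedges of size at most $s_0$. There are at most $Dn/(s_0+1)$ other hyperedges. Equation (7) applies with $v=K^{s_0}\le\sqrt n$, which proves part 3. ∎

*Proof of Proposition 2, part 2.* Put $G=(\widehat F-F)/2=\sum_{s\ge1}g_sz^s$, so that $\sum s|g_s|\le1$. Let $\eta^2=\|U_G\|_2^2+\|W_G\|_2^2$, omitting the second term for the learner. The true $F$ is feasible in (4). The triangle inequality, Parseval's identity and (7) therefore give $\mathbb E\eta\le\sqrt{2/n}$.

Set
$$L=\lceil\log n\rceil,\qquad r=KL^{3/2}(\eta+n^{-1/2}),\qquad Q(z)=\frac{G'(z)}{(1+w(z)/K)^3}.$$
Then $|Q|\le1$ on $\mathbb D$. We claim that $|Q|\le3r$ on $E_\bullet\cap\mathbb D$, and we may assume $r\le1$.

For the analyst and $z\in B(p)$, split the series at $s=L$ and use Cauchy–Schwarz:
$$|G'(z)|\le\sqrt K L^{3/2}\eta+p^{L/2}\le r.$$

For either release, let $z=1-p+p\zeta$ with $\operatorname{Re}w(\zeta)=1/L$. Since $w(z)+1=K(w(\zeta)+1)$, these points form the line $\operatorname{Re}w(z)=K-1+K/L$. Also $1-|\zeta|^2=4/(L|w(\zeta)+1|^2)$. Cauchy–Schwarz gives
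$$
|G'(z)|=K|U_G'(\zeta)|\le\frac{\sqrt2K\eta}{(1-|\zeta|^2)^{3/2}}\le KL^{3/2}\eta\,\Bigl|\frac{w(z)+1}K\Bigr|^3 .
$$
Thus $|Q|\le r$ on this line. The three-lines bound gives $|Q|\le r^{1-2/L}$ on $E(p)\cap\mathbb D$. This is at most $3r$ because $r\ge n^{-1/2}$, and the claim follows.

On $[0,1-p]$ we have $|G'|\le27|Q|$, and $|G(1)-G(1-p)|=|U_G(0)|\le\eta$. By the two-constants bound,
$$|G(1)|\le\eta+27\int_0^1(3r)^{h_\bullet(x)}\,dx.$$
Take expectations and apply Jensen's inequality, using $0\le h_\bullet\le1$ and $\mathbb Er\le Ct_+$. The term $\mathbb E\eta$ is absorbed because $t_+^{h_\bullet}\ge n^{-1/2}$. ∎

**Upper bounds in Theorem 1.** Use part 1 for the analyst with $K\le4$. Otherwise, replace $h_\bullet$ in part 2 by its minimum on $[0,1]$.

**Upper bounds in Theorem 2.** If $K>\log^2n$, then $\Lambda\le1$ and part 3 gives the bound. Suppose that $K_\delta\le K\le\log^2n$. Then $\ell_+:=\log(1/t_+)=(\frac12-o(1))\log n$, uniformly as $K_\delta\to\infty$. By (6), $h_{\rm A}\ge\max\{\omega_K,\min\{1,u_2\}\}$ on $(0,1)$, and hence
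$$
t_+^{h_{\rm A}(x)}\le t_+^{(1-\delta/4)\omega_K}\Bigl(t_+^{\delta/4}+x^{\delta\ell_+/(2\log K)}\Bigr).
$$
The bracket integrates to at most $C_\delta\log K/\log n$. By Lemma 1, the first factor is at most $e^{-(2-\delta)\Lambda}$ when $K_\delta$ is large.

Finally, part 3 gives $R_{\rm A}\to0$ when $\log K=o(\log n)$. Part 2 gives $R_{\rm L}\le Ct_+^{1/(K-1)}\to0$ when $K=o(\log n)$.

### A.3 Indistinguishability of the joint release

We prove Proposition 1. Let the client probabilities be $p_1,\dots,p_J\in[p/2,p]$, so that $J\le2/p$. Put
$$S=\lceil\varepsilon^{-1}\log n\rceil,\qquad M=\lceil2S/p\rceil.$$
Then $JS\le M\le C\varepsilon^{-2}\le\sqrt n$.

**Step 1: a polynomial perturbation.** Define
$$\psi(z)=\frac1A\sum_{s<S}\varphi_s\rho^sz^s,\qquad G(z)=\int_0^z\psi=\sum_{s=1}^Sg_sz^s,$$
and put $g_s=0$ for $s>S$. The omitted coefficients have absolute sum at most $\rho^S/\varepsilon\le1/(n\varepsilon)\le t$. Therefore

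$$
\sum_ss|g_s|\le1,\qquad|\psi|\le2t\ \text{ on }E_\bullet,\qquad|G(1)|\ge\frac1A\Bigl|\int_0^\rho\varphi\Bigr|-t. \tag{8}
$$

Let $\alpha(a)$ be the sum of the absolute values of the nonconstant coefficients of $\zeta\mapsto G(1-a+a\zeta)$. Cauchy's estimate, applied to the derivative, gives $\alpha(a)\le S\sup_{E(a)}|\psi|$. Since $p\le1/3$, we have $\frac{1/(2p)-1}{1/p-1}\ge\frac14$. Equation (8) and the three-lines bound now give

$$
\alpha(a)\le2St\quad(a\le p),\qquad\alpha(a)\le S(2t)^{1/4}\quad(a\le2p). \tag{9}
$$

For the analyst, Cauchy's estimate on $B(p)$ also gives

$$
|g_s|\,p^{s/2}\le2t. \tag{10}
$$

**Step 2: two priors.** For $\theta\in[-1,1]$ and $1\le s\le M$, put
$$\lambda_s^\theta=\frac n8\bigl(|g_s|+\theta g_s\bigr)+\beta,\qquad\beta=\frac n{4M^2}.$$
Independently for each $s$, draw a Poisson$(\lambda_s^\theta)$ number of blocks of size $s$. If their total size is at most $n$, place them disjointly and uniformly at random in $V$, and use each block as a hyperedge $D$ times. Otherwise, use the empty hypergraph. The total size has mean at most $n/2$ and variance at most $Mn/2$. Overflow therefore has probability at most $2M/n$.

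Give every block its multinomial split $x\in\mathbb Z_{\ge0}^J$ among the clients, also in the case of overflow. Let $|x|=\sum_kx_k$, and let $\pi(x)$ be the probability of split $x$ for a block of size $|x|$. The numbers $N_x$ of blocks with split $x$ are independent Poisson variables with means $\lambda^\theta_{|x|}\pi(x)$.

Consider the fragment-size histograms of all clients, kept separately by status for the analyst. The full release can be simulated from these histograms without knowing $\theta$:

- They determine the total size, and hence whether overflow occurs.
- Given the histograms, the isolated nodes are split multinomially among the clients.
- Given these counts too, the release is uniform on one orbit of the permutation group of $V$.

It thus suffices to compare the histograms at $\theta=\pm1$.

For the learner, let $\mathcal X=\{x:1\le|x|\le M\}$. For the analyst, keep only those $x$ with at least two nonzero coordinates. Let $\mathbf e_{k,j}$ be the basis vectors of $\mathbb Z^{[J]\times[M]}$, put $\mathbf e_{k,0}=0$, and define
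$$H=\sum_{x\in\mathcal X}N_x\sum_{k=1}^J\mathbf e_{k,x_k}.$$
Write $\mu_\theta$ for the law of $H$. For the learner, $H$ contains all the histograms.

The analyst additionally sees the counts of complete fragments. These are independent of $H$ and of one another, and they are Poisson with means $\lambda_s^\theta p_k^s$. The Hellinger bound for Poisson products and (10) show that their squared total variation distance between $\theta=\pm1$ is at most

$$
\sum_{k,s}p_k^s\Bigl(\sqrt{\lambda_s^{1}}-\sqrt{\lambda_s^{-1}}\Bigr)^2\le\sum_{k,s}p_k^s\frac{(ng_s/4)^2}{4\beta}\le nM^3t^2\le C\varepsilon^{10}. \tag{11}
$$

**Step 3: smoothing by the background.** Let $\mathsf T_{k,j}$ translate a measure by $\mathbf e_{k,j}$, and put $\Delta_{k,j}=\mathsf T_{k,j}-I$. Let $\nu$ be the law of $H$ when the mean of each $N_x$ is $\beta\pi(x)/3$. We claim that

$$
\sigma:=\max_{k,\ j\le S}\|\Delta_{k,j}\nu\|_1\le CSM^{3/2}/\sqrt n. \tag{12}
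$$

Fix $k$ and $1\le i\le S$, and put $s=\lceil i/p_k\rceil$, so that $3i\le s\le M$. Let $\mathcal Y$ consist of the splits with $|x|=s$, $x_k=i$, and at least two nonzero coordinates other than $k$. For $x\in\mathcal Y$, obtain $x^-$ by lowering $x_k$ by one. Both $x$ and $x^-$ belong to $\mathcal X$, and the ratio
$$\pi(x)/\pi(x^-)=sp_k/i\in[1,4/3]$$
does not depend on $x$.

The value $i=\lfloor(s+1)p_k\rfloor$ is a mode of $\operatorname{Bin}(s,p_k)$. Given $x_k=i$, the other $s-i\ge2$ nodes all share one client with probability at most $p/(1-p)\le1/2$. Hence $\pi(\mathcal Y)\ge1/(2(M+1))$.

Under $\nu$, condition on every sum $N_x+N_{x^-}$ with $x\in\mathcal Y$, and on all the other counts. Let $\xi$ be the total of these sums. Conditionally, $H$ is a constant vector plus
$$\operatorname{Bin}(\xi,q)\,(\mathbf e_{k,i}-\mathbf e_{k,i-1})$$
for some $q\in[1/2,4/7]$. A unit shift changes this binomial law in $\ell_1$ by twice its largest atom, which is at most $C/\sqrt{\xi+1}$. The variable $\xi$ is Poisson with mean at least $cn/M^3$, and $\mathbb E(\xi+1)^{-1}\le1/\mathbb E\xi$. It follows that
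$$\|(\mathsf T_{k,i}-\mathsf T_{k,i-1})\nu\|_1\le CM^{3/2}/\sqrt n.$$
Summing over $i\le j$ proves (12).

Because $\lambda_s^\theta\ge\beta$, the law $\mu_\theta$ has $\nu*\nu*\nu$ as a convolution factor. A product of $d\le3$ operators $\Delta_{k,j}$ with $j\le S$ therefore maps $\mu_\theta$ to a measure of norm at most $\sigma^d$.

**Step 4: expansion by the number of clients.** Put $\mathsf T_x=\prod_k\mathsf T_{k,x_k}$. The compound Poisson formula is
$$\mu_\theta=\exp\Bigl(\sum_{x\in\mathcal X}\lambda^\theta_{|x|}\pi(x)(\mathsf T_x-I)\Bigr)\delta_0 .$$
The operators commute and are bounded on $\ell_1$, so

$$
\partial_\theta\mu_\theta=\frac n8\sum_{x\in\mathcal X}g_{|x|}\pi(x)(\mathsf T_x-I)\mu_\theta. \tag{13}
$$

For the analyst, extend this sum to all nonzero $x$. By (10), the added terms have total norm at most $nJSt\sigma$.

Abbreviate $\Delta_k=\Delta_{k,x_k}$. Expand $\mathsf T_x=\prod_k(I+\Delta_k)$ and group the terms of degree at least three by their three smallest indices:
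$$
\mathsf T_x-I=\sum_k\Delta_k+\sum_{k<l}\Delta_k\Delta_l+\sum_{k<l<l'}\Delta_k\Delta_l\Delta_{l'}\prod_{i>l'}\mathsf T_{i,x_i}.
$$
We sum each part against $g_{|x|}\pi(x)$, using $\Delta_{k,0}=0$ and the identity
$$\sum_xg_{|x|}\pi(x)\prod_k\zeta_k^{x_k}=G\Bigl(\sum_kp_k\zeta_k\Bigr).$$

- For fixed $k$, the coefficients of the operators $\Delta_{k,j}$, $j\ge1$, have absolute sum $\alpha(p_k)$.
- For fixed $k<l$, the coefficients of $\Delta_{k,i}\Delta_{l,j}$, $i,j\ge1$, have absolute sum at most $\alpha(a)$ with $a=p_k+p_l$. To see this, substitute $\zeta=(p_k\zeta_k+p_l\zeta_l)/a$ into $G(1-a+a\zeta)$.
- For the last part, translations preserve the norm and $\sum_x|g_{|x|}|\pi(x)\le1$.

By (12), $J\sigma\le CM^{5/2}/\sqrt n$. Together with (9), this yields
$$
\begin{aligned}
\|\partial_\theta\mu_\theta\|_1
&\le Cn\bigl(St\,J\sigma+St^{1/4}(J\sigma)^2+(J\sigma)^3\bigr)\\
&\le C\bigl(M^{7/2}\sqrt n\,t+M^6t^{1/4}+M^{15/2}n^{-1/2}\bigr)\\
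&\le C\bigl(\varepsilon+\varepsilon^{-10}n^{-1/8}+\varepsilon^{-15}n^{-1/2}\bigr).
\end{aligned}
$$
This tends to zero uniformly over $n^{-1/100}\le p\le1/3$. Integrating in $\theta$ and using (11), the two full releases have total variation distance $o(1)$. In particular, it is at most $1/5$.

**Step 5: the risk.** Put $m_\pm=\sum_s\lambda_s^{\pm1}$, so that $m_+-m_-=nG(1)/4$. Under either prior,
$$\mathbb E_\pm|m(\mathcal H)/D-m_\pm|\le\sqrt{n/2}+M\le2\sqrt n,$$
where the term $M$ accounts for overflow. An estimator with worst-case normalized risk $R$ therefore satisfies
$$
2nR+4\sqrt n\ \ge\ \sum_\pm\mathbb E_\pm|\widehat m/D-m_\pm|\ \ge\ \frac45\cdot\frac n4|G(1)|.
$$
Equation (8) completes the proof. ∎

### A.4 The analyst lower bound for fixed $K\ge5$

Constants in this subsection may depend on $K$. Write $h=h_{\rm A}$.

**A function with the extremal modulus.** In the $w$-plane, $\Omega$ is a strip with one closed disk removed. The harmonic conjugate $\widetilde h$ therefore has a single period. Choose
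$$T\in\bigl[\log(1/(\varepsilon^2t)),\ \log(1/(\varepsilon^2t))+C\bigr]$$
so that $T$ times this period lies in $2\pi\mathbb Z$. Then
$$\Psi=\exp\bigl(-T(h+i\widetilde h)\bigr)$$
is single-valued and holomorphic on $\Omega$, with $|\Psi|=e^{-Th}\le1$. By Schwarz reflection, it extends continuously to the boundary except at $z=1$.

Since $h(\bar z)=h(z)$, the conjugate $\widetilde h$ is constant along the gap $(\sqrt p,1-2p)$. Normalize this constant to zero. Then $\Psi$ is positive on the gap, and $\Psi(\bar z)=\overline{\Psi(z)}$.

**Filling in the two disks.** For $z\in\mathbb D$, define
$$\varphi(z)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\Psi(\zeta)}{\zeta-z}\,d\zeta .$$
Its Taylor coefficients are Fourier coefficients of $\Psi$. They are real and satisfy $\sum_s\varphi_s^2\le1$. By Cauchy–Schwarz, we may take $A=\varepsilon^{-1/2}$.

For large $n$, the disks $B(p)$ and $E(p+\varepsilon)$ are disjoint. Let $\gamma$ be the union of their counterclockwise boundaries, and let $\Omega'$ be the complement of these disks in $\mathbb D$. By (6), $h\ge1-C\varepsilon$ on $\gamma\setminus\{1\}$. Since $\varepsilon T\le C$, we obtain $|\Psi|\le C\varepsilon^2t$ there. Cauchy's formula gives, for $z\in\mathbb D\setminus\gamma$,

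$$
\varphi(z)=\Psi(z)\mathbf 1_{\Omega'}(z)+\frac1{2\pi i}\oint_\gamma\frac{\Psi(\zeta)}{\zeta-z}\,d\zeta. \tag{14}
$$

To justify this at the tangency, remove a small disk around $1$ and let its radius tend to zero. The extra contour contributes nothing in the limit because $\Psi$ is bounded.

The set $\rho E_{\rm A}$ lies inside $B(p)\cup E(p+\varepsilon)$, at distance at least $\sqrt p\,\varepsilon$ from $\gamma$. On that set, (14) gives $|\varphi|\le C\varepsilon t\le t$. Thus Proposition 1 applies.

**The integral across the gap.** For nonreal $\zeta\in\gamma$,
$$\int_0^1\frac{dx}{|\zeta-x|}\le C\bigl(1+\log(1/|\operatorname{Im}\zeta|)\bigr),$$
and the right side has bounded integral over $\gamma$. Integrating (14) therefore gives
$$\int_0^\rho\varphi(x)\,dx=\int_{\sqrt p}^{1-2p-2\varepsilon}e^{-Th(x)}\,dx+O(t).$$
The minimum $\omega_K<1$ is attained at an interior point $x_*$ of the gap. Near that point, $h(x)\le\omega_K+C(x-x_*)^2$. The integral on the right is thus at least $cT^{-1/2}e^{-\omega_KT}$. Proposition 1 yields, for large $n$,
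$$
R_{\rm A}\ge\frac c{\log n}\Bigl(\frac{\varepsilon^{10}}{\sqrt n}\Bigr)^{\omega_K}-\frac C{\sqrt n}\ge c\,n^{-\omega_K/2}(\log n)^{-11}.
$$
This proves Theorem 1, part 2. ∎

### A.5 The learner lower bound and growing client counts

Here we need a function whose coefficient norm is bounded uniformly.

**Lemma 2.** *For every $\tau>0$, the Taylor coefficients of $\chi(z)=e^{-\tau w}(1+\tau w)^{-2}$ have absolute sum at most an absolute constant $C_0\ge1$.*

*Proof.* We have $|\chi|\le1$, $|d\chi/dw|\le3\tau|1+\tau w|^{-2}$ and $dw/dz=(1+w)^2/2$. In particular, $\chi'$ is bounded on $\mathbb D$. On the unit circle, $w=iy$ and normalized arc length is $dy/(\pi(1+y^2))$. By Parseval's identity,
$$\sum_ss^2|\chi_s|^2\le C\int_{\mathbb R}\frac{\tau^2(1+y^2)}{(1+\tau^2y^2)^2}\,dy\le C(\tau+\tau^{-1}).$$
On the circle we also have $|\chi|\le(1+\tau^2y^2)^{-1}$ and $|\chi-1|\le\min\{2,3\tau|y|\}$. These give $\sum_{s\ge1}|\chi_s|^2\le C\min\{\tau^{-1},\tau\}$. Carlson's inequality
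$$\Bigl(\sum_{s\ge1}|\chi_s|\Bigr)^4\le\pi^2\sum_{s\ge1}|\chi_s|^2\sum_{s\ge1}s^2|\chi_s|^2$$
finishes the proof. ∎

**Choice of design.** If $K\le n^{1/100}$, take $p=1/K$. Otherwise, merge the clients into $\lfloor n^{1/100}\rfloor$ groups whose sizes differ by at most one, and treat each group as a single client. The merged design is $p$-balanced with $n^{-1/100}\le p\le3n^{-1/100}$.

The original release can be simulated from the merged one by refining each node's label independently within its group. A refined fragment is complete exactly when it equals its parent fragment and that parent is complete. A lower bound for the merged design is therefore a lower bound for $R_\bullet(n,K)$.

Use (2) and put $\ell=\log(1/t)$, which lies in $[\frac12\log n,\log n]$ for large $n$. Set
$$\tau=\frac\ell{(p+\varepsilon)^{-1}-1}\le Cp\log n.$$
Since $\rho E(p)\subseteq E(p+\varepsilon)$, we have $|\chi|\le t$ on $\rho E(p)$. Moreover, $\chi>0$ on $[0,1)$.

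**Learner release.** Apply Proposition 1 with $\varphi=\chi/C_0$ and $A=1$. For $0\le x\le1/(2+2\tau)$, we have $\tau w(x)\le\tau+2$. Hence
$$R_{\rm L}\ge c(1+\tau)^{-3}e^{-\tau}-3/\sqrt n.$$
For fixed $K$, $\tau=\ell/(K-1)+O(1)$. This gives $R_{\rm L}\ge c_Kn^{-1/(2(K-1))}(\log n)^{-7}$ and proves Theorem 1, part 3.

If $K\ge a\log n$ along a subsequence, for some $a>0$, then $\tau$ is bounded there. Thus $R_{\rm L}$ does not tend to zero.

**Analyst release.** Put
$$b=\lceil2\ell/\log(1/p)\rceil,\qquad\varphi(z)=z^b\chi(z)/C_0,\qquad\kappa=\sqrt{2\tau b}.$$
Then $|z^b|\le t$ on $B(p)$, so Proposition 1 again applies with $A=1$.

We have $100\le b\le1/\varepsilon$ and $\tau/b\le Cp\log(1/p)$. When $K_\delta$ is large, the interval $[(\kappa+1)/b,(\kappa+2)/b]$ is therefore contained in $[\varepsilon,1/2]$. For $u=1-x$ in this interval,
$$\tau w(x)\le2\tau/u\le\kappa,\qquad x^b\ge e^{-bu-bu^2}\ge c\,e^{-\kappa-4\tau}.$$
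It follows that

$$
R_{\rm A}\ge\frac{c\,e^{-2\kappa-4\tau}}{b(1+\kappa)^2}-\frac3{\sqrt n}. \tag{15}
$$

In all cases $b\le C\log n/\log K$. For the merged design, this holds because $b$ is bounded and $K\le n$.

If $K>\log^2n$, then $\tau$ and $\kappa$ are bounded, and (15) gives $R_{\rm A}\ge c\log K/\log n$. If $K_\delta\le K\le\log^2n$, then, uniformly as $K_\delta\to\infty$,
$$b=(1+o(1))\frac{\log n}{\log K},\qquad\tau=(1+o(1))\frac{\log n}{2K}=o(\Lambda),\qquad\kappa=(1+o(1))\Lambda.$$
Since $(1+\kappa)^2\le C_\delta e^{\delta\kappa/2}$, the first term in (15) is at least $c_\delta(\log K/\log n)e^{-(2+\delta)\Lambda}$. For large $K_\delta$ this exceeds $n^{-1/4}$, so the second term is negligible.

This proves Theorem 2, part 1. It also shows that $R_{\rm A}$ stays bounded away from zero along any subsequence with $\log K\ge a\log n$, $a>0$. That completes part 2. ∎

### A.6 The root-$n$ lower bound and other designs

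*Proof of the lower bound in Theorem 1, part 1.* Use the block construction of Appendix A.3 with independent Poisson$(n/10)$ numbers of blocks of sizes two and three, and no others. Overflow has probability $O(1/n)$. The splits
$$(1,1,0),\quad(1,0,1),\quad(0,1,1),\quad(1,1,1)$$
on the first three clients have independent Poisson counts with means at least $cn$.

Add $j(1,1,1,-2)$ to these four counts, where $j=\lfloor c'\sqrt n\rfloor$. This preserves all histograms and increases the number of blocks by $j$. A unit shift changes a Poisson$(\lambda)$ law by at most $C/\sqrt\lambda$ in total variation. For small $c'$, the original and shifted count vectors therefore have distance at most $1/2$.

Any randomized function of the histograms misses at least one of the two block totals by $j/2$ or more. It consequently does so for the original counts with probability at least $1/4$. The release can be simulated from the histograms, so $R_{\rm A}\ge c/\sqrt n$. ∎

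*Proof of Corollary 1.* Construct the hard instances on $n'=\lfloor n/(40K)\rfloor$ nodes and embed them in $V$ by a uniform random injection. Their labels are then $n'$ draws without replacement from an urn with $n/K$ balls of each of $K$ colors.

Diaconis and Freedman (1980, Theorem 4) show that, for an urn with $n$ balls of $K$ colors, the laws of $n'$ draws with and without replacement have total variation distance at most $2Kn'/n$. Here this is at most $1/20$.

Given these labels, the injection and the partition are independent of the hard instance. The release on $V$ can thus be simulated from the release on the $n'$ nodes. The distance at the end of Step 4 in Appendix A.3 becomes at most $1/10+o(1)\le1/5$. In the preceding proof, the error probability remains at least $1/4-1/20$.

All lower bounds of Theorem 1 therefore hold with $n'$ in place of $n$, multiplied by $n'/n$. Since $K$ is fixed, this changes only the constants. ∎
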